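\documentclass[conference]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}
\newtheorem{defn}[thm]{Definition}

\begin{document}

\title{A short proof of stability for decentralized P2P file sharing with the common chunk protocol}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A P2P system whose peers leave as soon as they have the whole file can become unstable when one chunk grows scarce. O\u{g}uz, Anantharam and Norros showed that their common chunk protocol prevents this: with Poisson arrivals, uniform sampling and one seed, the system is positive recurrent for every arrival rate and every number $k\ge2$ of chunks. We give a short proof of their theorem. Using reciprocals of the chunk counts in the Lyapunov function, and estimating rates against the most common chunk profile, we obtain a single drift inequality that covers all arrival rates. The inequality also shows that the stationary population has finite moments of all orders.
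\end{abstract}

\section{Introduction}
In peer-to-peer (P2P) file sharing, a file is cut into chunks, and peers serve the chunks they hold while collecting the rest. Capacity then grows with demand, but it is of little use if almost everyone is waiting for the same chunk. Hajek and Zhu \cite{hz} proved that this happens under random contacts and random downloads, when peers leave on completion and arrive faster than the seed can upload. A `one club' of peers lacking a single chunk grows without bound. Norros, Reittu and Eirola \cite{nre} found the same instability in two-chunk systems.

One remedy is for finished peers to linger \cite{zh}. Another, proposed by Reittu \cite{reittu}, is to look at three random peers and accept only a chunk held by exactly one of them. O\u{g}uz, Anantharam and Norros \cite{oan} developed the latter idea into the \emph{common chunk protocol}, and proved it stable for every arrival rate $\lambda$ and every number $k\ge2$ of chunks. Their journal paper \cite{oan2} also settles Reittu's original rule. Later stability results concern other protocols, such as group suppression \cite{bw} and mode suppression \cite{rps,kms}. We know of no proof for the common chunk protocol by other authors. Our comparisons are with the text of \cite{oan}; we have not consulted the full text of \cite{oan2}.

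The proof in \cite{oan} treats small and large $\lambda$ with different Lyapunov functions. For large $\lambda$, the function has three parts: the number of missing chunks, an exponential penalty for each scarce chunk, and an exponential penalty for a shortage of empty peers. Its drift is controlled by two nonlinear estimates of the download rate, followed by a nested analysis of six cases.

This paper proves the same stability theorem without the split in $\lambda$, the two estimates or the six cases. We keep the three-part shape of the function, which is due to \cite{oan}, and make two changes. First, the penalties become reciprocals. A chunk spreads at a rate proportional to its number of copies, and a reciprocal, unlike an exponential, retains a useful part of that gain however many copies there are. Second, we measure all rates against the largest set of peers sharing one profile. This is the `largest club' that Bilgen and Wagner \cite{bw} use to define their protocol, and here it serves only as a counting device. The number of nonempty peers outside the club controls all three parts of the function, so their drifts can simply be added.

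Sections \ref{model} and \ref{protocol} recall the model and the protocol. Section \ref{proof} contains the whole proof, which relies on no outside result except the Foster--Lyapunov criterion. Section \ref{performance} draws some consequences.

\section{Problem definition}\label{model}
The model is that of \cite{oan}. The file has $k\ge2$ chunks, and the \emph{profile} of a peer is the set of chunks it holds.
\begin{itemize}
\item One permanent peer, the seed, holds every chunk.
\item Other peers arrive empty, in a Poisson stream of rate $\lambda>0$, and depart the moment they hold all $k$ chunks.
\item Each of these peers has an independent Poisson clock of rate $1$. When it rings, the peer draws a sample uniformly, with replacement, from all peers present, itself and the seed included.
\item The peer may then download, instantaneously, one chunk that it lacks and that occurs in the sample.
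\end{itemize}
The condition $k\ge2$ is implicit in \cite{oan}. With one chunk only the seed can upload, and samples of size three allow a departure rate of at most $3$.

\section{The common chunk protocol}\label{protocol}
Write $S$ for the number of peers and $S_i$ for the number holding chunk $i\in\{1,\dots,k\}$. Both counts include the seed. Let $\bar S_i=S-S_i$, let $S_0$ be the number of empty peers, and put $Z=S_0+1$.

\begin{defn}
A \emph{match} is a chunk that occurs in the sample and that the sampling peer lacks. A chunk is \emph{rare} in a sample of three if it occurs in exactly one of the three draws.
\end{defn}

The protocol of \cite{oan} has three rules. Occurrences are counted by draws, and a peer that finds no eligible chunk does nothing.
\begin{itemize}
\item[R1.] An empty peer makes three draws and takes a uniformly chosen rare match.
\item[R2.] A peer with at least $1$ and at most $k-2$ chunks makes one draw and takes a uniformly chosen match.
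\item[R3.] A peer with $k-1$ chunks makes three draws. It takes its missing chunk if that chunk is a match and each of its own chunks occurs at least twice.
\end{itemize}

The numbers of peers with each incomplete profile form a Markov chain with finitely many states for each value of $S$. A peer can obtain any chosen missing chunk by drawing the seed first and itself on any further draws. Hence the system can be emptied, and any state can then be built one peer at a time. So the chain is irreducible.

\begin{defn}
If $q$ denotes the transition rates, the \emph{drift} of a function $f$ is
$\Delta f(\mathbf x)=\sum_{\mathbf x'\ne\mathbf x}q(\mathbf x,\mathbf x')\,(f(\mathbf x')-f(\mathbf x))$.
\end{defn}

We use the following standard criterion; see \cite{mt}.

\begin{thm}[Foster--Lyapunov]\label{foster}
Consider an irreducible continuous-time Markov chain on a countable set, with finitely many transitions out of each state. Suppose that $L\ge0$ has finite sublevel sets, that $f\ge1$, and that $\Delta L\le-f$ outside a finite set. Then the chain is non-explosive and positive recurrent, and $f$ has finite stationary mean.
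\end{thm}

\section{Proof of stability}\label{proof}
Put $C=8^k$. Fix a state with $S\ge2$, and let $r$ be the total download rate in that state.

Choose an incomplete profile $A$, possibly empty, held by as many peers as possible. The peers with profile exactly $A$ form the \emph{club}. There are $2^k$ profiles and only the seed has the complete one, so the club has $\alpha S$ members with $\alpha\ge2^{-k}$. An \emph{outsider} is a nonempty peer that is not in the club. Let $V$ be the number of outsiders. The seed is one of them, so $V\ge1$.

Two lemmas prepare the drift computation.

\begin{lem}\label{club}
The following hold.
\begin{itemize}
\item[(a)] $r\ge V/C$.
\item[(b)] Each empty peer downloads at rate at most $3VZ/S$.
\item[(c)] If $i\notin A$, then $S_i\le V$, and each empty peer downloads chunk $i$ at rate at least $2S_i/(CS)$.
\end{itemize}
\end{lem}
\begin{proof}
(a) We assign to each outsider $y$ downloads of total rate at least $\alpha^3\ge1/C$. Suppose that $y$ holds a chunk outside $A$. Under each of R1--R3, a club member downloads if its first draw is $y$ and any further draws are in the club. Such events have total rate at least $\alpha S\cdot\alpha^2/S=\alpha^3$. Otherwise the profile of $y$ is a nonempty proper subset of $A$. Then $y$ follows R2 and downloads whenever it draws a club member, which happens at rate $\alpha$. No event is assigned to two outsiders.

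(b) A sample of three club members has no rare chunk. At most $V+S_0\le VZ$ peers are not in the club, so a union bound over the three draws gives the claim.

(c) Every holder of $i$ is an outsider, so $S_i\le V$. With probability $3\alpha^2S_i/S$, a sample consists of one holder of $i$ and two club members. Chunk $i$ is then rare, and R1 selects it with probability at least $1/k$. Finally, $3\alpha^2/k\ge2/C$.
\end{proof}

\begin{lem}\label{recip}
Consider the group of non-seed peers whose profiles lie in a fixed family, and let $N$ be its size plus one. Suppose that in the current state peers join the group at total rate at least $u$, and each member leaves it at rate at most $d\ge0$. Then
\[
\Delta\frac SN\le\lambda+\frac{Sd}{N}-\frac{Su}{2N^2}.
\]
\end{lem}
\begin{proof}
A transition from $(S,N)$ to $(S',N')$ changes $S/N$ by
\[
\frac{S'-S}{N'}+S\Big(\frac1{N'}-\frac1N\Big).
\]
The first term is at most $1$ at an arrival and at most $0$ otherwise. The second vanishes unless a peer joins or leaves the group. When one joins, it equals $-S/(N(N+1))\le-S/(2N^2)$. When one leaves, which requires $N\ge2$ and happens at rate at most $(N-1)d$, it equals $S/(N(N-1))$.
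\end{proof}

Our Lyapunov function, the same for every $\lambda$, is
\[
L=4C\sum_{i=1}^k\bar S_i+\sum_{i=1}^k\frac S{S_i}+\frac SZ .
\]
We bound the drift of its three parts in turn.

\emph{Missing chunks.} The sum $\sum_i\bar S_i$ rises by $k$ at each arrival and falls by $1$ at each download, including a final one. By Lemma \ref{club}(a),
\begin{equation}\label{d1}
\Delta\Big(4C\sum_i\bar S_i\Big)=4C(k\lambda-r)\le4Ck\lambda-4V.
\end{equation}

\emph{Holders of a chunk.} Apply Lemma \ref{recip} to the non-seed holders of chunk $i$, so that $N=S_i$. A member leaves this group only by departing, and R3 then requires $i$ to occur in its sample. So we may take $d=3S_i/S$, which gives $Sd/N=3$. For one chunk $i\notin A$, Lemma \ref{club}(c) allows $u=2S_0S_i/(CS)$, which gives
\[
\frac{Su}{2N^2}=\frac{S_0}{CS_i}\ge\frac{S_0}{CV}\ge\frac Z{CV}-1.
\]
For the other chunks take $u=0$. Summing over the chunks,
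\begin{equation}\label{d2}
\Delta\sum_i\frac S{S_i}\le k(\lambda+3)+1-\frac Z{CV}.
\end{equation}

\emph{Empty peers.} Apply Lemma \ref{recip} to the empty peers, with $N=Z$, $u=\lambda$ and, by Lemma \ref{club}(b), $d=3VZ/S$. This gives
\begin{equation}\label{d3}
\Delta\frac SZ\le\lambda+3V-\frac{\lambda S}{2Z^2}.
\end{equation}

The stability theorem of \cite{oan} now follows by addition.

\begin{thm}\label{main}
Let $k\ge2$ and $\lambda>0$, and set $b=(4Ck+k+1)\lambda+3k+1$. In every state with $S\ge2$,
\[
\Delta L\le b-\Big(\frac{\lambda S}{2C^2}\Big)^{1/5}.
\]
Consequently the chain of the common chunk protocol is positive recurrent.
\end{thm}
\begin{proof}
The sum of (\ref{d1}), (\ref{d2}) and (\ref{d3}) is
\begin{equation}\label{sum}
\Delta L\le b-V-\frac Z{CV}-\frac{\lambda S}{2Z^2}.
\end{equation}
The three subtracted terms are positive and satisfy
\[
V^2\cdot\Big(\frac Z{CV}\Big)^2\cdot\frac{\lambda S}{2Z^2}=\frac{\lambda S}{2C^2},
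\]
so the largest of them is at least $(\lambda S/(2C^2))^{1/5}$. This proves the drift bound, and hence $\Delta L\le-1$ outside a finite set. Since $L\ge S-1$, the sublevel sets of $L$ are finite. Theorem \ref{foster} applies with $f=1$.
\end{proof}

\section{Performance}\label{performance}
The proof of stability is complete. This section records what else it yields, for $k\ge2$ and $\lambda>0$.

\subsection{The exceptional set}
Theorem \ref{main} gives $\Delta L\le-1$ once $S\ge2C^2(b+1)^5/\lambda$. For $\lambda\ge1/(3k)$ we have $b+1\le5Ck\lambda$, so this threshold is at most
\[
6250\,k^5\,8^{7k}\lambda^4\le e^{64k^2\lambda}.
\]
In the same range, Theorem 4.3 of \cite{oan} gives negative drift for its own function beyond a threshold that exceeds $\exp(324e\,k^5\lambda\,e^{6\lambda k^4})$. Ours is therefore smaller throughout that range, and is polynomial in $\lambda$ for fixed $k$. It is still exponential in $k$. For $\lambda\le1/(3k)$, the separate argument in \cite{oan} has the better threshold $3k^3$.

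\subsection{Moments and sojourn time}
Because the drift tends to $-\infty$ as $S$ grows, moment bounds follow quickly.

\begin{cor}\label{moments}
In the stationary regime, $\mathbb E[S^n]<\infty$ for every integer $n\ge1$, and the mean sojourn time of a peer is finite.
\end{cor}
\begin{proof}
We have $L\le KS$ with $K=4Ck+k+1$. A transition changes $S^nL$ by
\[
S^n(L'-L)+\big((S')^n-S^n\big)L'.
\]
The second term is positive only at an arrival, where it is at most $nK(S+1)^n\le n2^nKS^n$. Thus
\[
\Delta(S^nL)\le S^n(\Delta L+n2^nK\lambda),
\]
which by Theorem \ref{main} is at most $-S^n$ for large $S$. Apply Theorem \ref{foster} to $S^nL$ with $f=S^n$. By Little's law, the mean sojourn time is $\mathbb E[S-1]/\lambda$.
\end{proof}

\subsection{$m$-sampling}
To shorten the wait for the last chunk, \cite{oan} also allows a fixed number $m\ge3$ of draws in R3, and shows that stability persists. Our argument covers this variant. Extra draws cannot prevent a download under R3, so irreducibility and Lemma \ref{club} still hold. In deriving (\ref{d2}) we take $d=mS_i/S$. Theorem \ref{main} and Corollary \ref{moments} then hold with $mk$ in place of the term $3k$ in $b$.

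The same is true if `at least twice' in R3 is relaxed to `at least once'. This change only permits more downloads, and the bound on $d$ used just one occurrence.

\section{Conclusions}
The stability of the common chunk protocol can be read from the three negative terms in (\ref{sum}). Many outsiders produce many downloads. If outsiders are few and empty peers are many, a chunk that the club lacks gains new holders. If both are few in a large population, R1 keeps arriving peers empty, and their number grows. The product identity in the proof of Theorem \ref{main} shows that in a large system at least one of these effects is strong. We have not tried to optimize the constants, and the argument does not determine how the sojourn time scales with $k$ or $\lambda$.

\end{document}
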